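# Entry-Specific Confidence Intervals under Arbitrary Sampling Patterns and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entry of an additive matrix can be estimated from an arbitrary set of observations with variance $\sigma^2R$, where $\sigma^2$ is the noise variance and $R$ is an effective resistance in the observation graph. We ask whether the error can be assessed from the data when every observation has its own unknown noise distribution. Leverages may tend to one, and individual variances need not be identifiable. We show that small resistance is nevertheless enough. Averaging over intersecting pairs of current paths gives a variance estimator with relative error $O(\sqrt R)$ under standard moment conditions, uniformly over patterns and signals. For conservative estimators that are sums of squares, the optimal worst-case inflation tends to exactly $2$ as $R\to0$. Our main result is an interval with finite-sample coverage $1-\alpha$ under every independent symmetric noise. Its length is asymptotically that of the optimal Gaussian interval with known variance whenever $R\log(1/\alpha)\log^3 n_e\to0$, where $n_e$ is the number of observations. This range of confidence levels is optimal up to the factor $\log^3 n_e$.

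## 1 Introduction

A completed matrix is often used to make a decision about one entry, such as whether a particular unit benefits from treatment in a particular period. That decision requires an error bar as well as an estimate. We study error bars in the model

$$M=\Omega\circ(M^*+E),\qquad M^*_{ij}=a_i^*+b_j^*,$$

where $\Omega\in\{0,1\}^{n\times m}$ is an arbitrary fixed sampling pattern and $E$ is noise.

Chen, Xi and Yu [1] determined how well each entry can be estimated. Join the row vertex $u_i$ to the column vertex $v_j$ by a unit resistor whenever $\Omega_{ij}=1$. Their electrical flow estimator (EFE) weights the observations by the unit current from $u_i$ to $v_j$. It coincides with least squares. With probability $1-\delta$, its squared error at every identifiable entry is at most $2\sigma^2R(u_i,v_j)\log(2nm/\delta)$, where $R$ is effective resistance.

Here $\sigma$ is an unknown bound on the noise levels, so the guarantee cannot be reported as an error bar. Pooling residuals does not help when the levels differ, since an entry may depend on a few unusually noisy observations. Estimating the levels separately is also impossible in general. For two edges in series, the residuals reveal only the sum of the variances.

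> **Entry-specific inference.** Suppose the observations have different, unknown noise distributions. Does a small effective resistance suffice for a valid confidence interval around an entry? How much longer must it be than the interval we would use if the noise were known?

### 1.1 Noise Models

We use two separate assumptions.

**Assumption 1.** The noise variables $E_e$ are independent and have mean zero and unknown finite variances $\sigma_e^2$.

**Assumption 2.** The noise variables are independent, and each is symmetric about zero.

Assumption 2 allows atoms, infinite moments, and arbitrary differences of scale.

### 1.2 Summary of Contributions

Fix an entry. Let $R$ be its effective resistance and $V$ the true variance of its EFE.

1) We give a polynomial-time estimator of $V$ whose distribution does not depend on $M^*$.

- Its relative bias is at most $2R$ for every variance profile. With bounded fourth moments and variances bounded below, it gives valid normal intervals along every sequence of patterns with $R\to0$ (Theorem 1).
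- It is not a sum of squares, and this is unavoidable. Conservative sums of squares can attain inflation $2+o(1)$ on every such sequence, and on some sequences they can do no better (Theorem 2).

2) We construct an interval that is valid in finite samples under Assumption 2 alone (Theorem 3).

- Under sub-Gaussian noise, its expected half-length is at most $z_{\alpha/2}(\sqrt V+o(\sigma\sqrt R))$ whenever $R\log(1/\alpha)\log^3(2n_e)\to0$ (Theorem 4).
- The leading constant is optimal, and the range of $\alpha$ is optimal up to the logarithmic factor (Theorem 5).

3) We obtain simultaneous distribution-free intervals for individual causal effects in the heterogeneous two-way fixed effects model (Corollary 1).

**Notation.** The number of observed entries is $n_e$. The letters $c,C$ denote positive absolute constants. We write $\Phi$ for the standard normal distribution function, $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$, and $x_+=\max(x,0)$. Vector norms are Euclidean.

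## 2 Related Literature

**Matrix Estimation and Network Flows.** Jochmans and Weidner [2] related the accuracy of fixed-effect regression to graph connectivity. The entry-specific minimax rates are due to [1]. Representing a current by a random path is classical, as is the identity between energy and expected path overlap [3]. Davies et al. [4] use the same walk to attribute evidence in network meta-analysis.

**Standard Errors with Many Fixed Effects.** Cattaneo, Jansson and Newey [5] show that the usual heteroskedasticity-robust estimators are inconsistent with many regressors. They give a correction when leverages stay below $1/2$.

The closest work to Theorem 1 is the leave-one-out estimator of Kline, Saggio and Sølvsten [6]; see also [7]. The theory in [6] assumes a bounded signal and leverages bounded away from one. We need neither assumption. Our formula applies the familiar variance estimator for dependency graphs, as in [8], to path estimates. Optimizing conservative variance bounds has been studied for randomized experiments [9].

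**Finite-Sample Inference.** Conditioning on noise magnitudes is a classical way to analyze Student's statistic [10]. Exact methods can be built from independent group estimates [11], or from sign flips of contrasts supported on independent blocks [12]. The residual permutation test [13] requires exchangeable errors and fewer parameters than half the sample size. Derumigny, Girard and Guyonvarch [14] combine finite-sample validity with asymptotic exactness for independent, identically distributed data under known moment bounds. To our knowledge, no earlier result gives both validity and optimal length on arbitrary sampling patterns.

Our coverage proof repeatedly removes influential variables, an idea borrowed from regularity lemmas for threshold functions [15].

## 3 Entry-Specific Standard Errors

Fix a connected pair $(u_i,v_j)$. Write $\theta=M^*_{ij}$ and $R=R(u_i,v_j)$.

### 3.1 Path Construction

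Let $\iota_e$ be the unit current from $u_i$ to $v_j$, counted as positive from rows to columns. Put

$$f_e=|\iota_e|,\qquad Y_e=\operatorname{sgn}(\iota_e)M_e,\qquad \xi_e=\operatorname{sgn}(\iota_e)E_e.$$

The EFE is $\hat\theta=\sum_ef_eY_e$. Under Assumption 1, its variance is $V=\sum_ef_e^2\sigma_e^2$.

Discard the edges with $f_e=0$ and orient the others along the current. Start at $u_i$ and repeatedly choose an outgoing edge with probability proportional to $f_e$. Let $\mu$ be the law of the resulting *current path* $\gamma$, and put $X_\gamma=\sum_{e\in\gamma}Y_e$. Write $\gamma\sim\gamma'$ when two paths share an edge.

**Lemma 1.** *We have $\mu(e\in\gamma)=f_e$. Every current path $\gamma$ satisfies*

$$X_\gamma=\theta+\sum_{e\in\gamma}\xi_e,\qquad \sum_{e\in\gamma}f_e=R,\qquad \mu\{\gamma':\gamma'\sim\gamma\}\le R.$$

*Consequently $f_e\le R$, $\|f\|^2=R$, and $n_e\ge1/R$.*

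*Proof.* Voltage drops by $f_e$ along $e$, so the orientation is acyclic. By flow conservation, the walk ends at $v_j$. Induction in order of decreasing voltage gives $\mu(e\in\gamma)=f_e$.

The signs in $X_\gamma$ alternate, so the intermediate row and column effects cancel. The voltage drops along $\gamma$ add up to $R$. A union bound over the edges of $\gamma$ then bounds the intersection probability. Finally, averaging the voltage identity over $\gamma$ gives $\|f\|^2=R$, and $1\le\sum_ef_e\le n_eR$. ∎

The walk is Markov. In particular, given that it uses an edge, its parts before and after that edge are independent.

### 3.2 Path Intersection Estimator

Suppose first that the graph consists of $K$ disjoint paths of length $\ell$. The path estimates are independent, and a natural estimate of $V$ is $K^{-2}\sum_\gamma(X_\gamma-\hat\theta)^2$. Each least squares residual equals $\pm(X_\gamma-\hat\theta)/\ell$. White's estimator is therefore smaller by a factor $\ell$, while the delete-one jackknife is larger by a factor of about $\ell$.

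On a general graph, path estimates can be dependent only if the paths intersect. By Lemma 1, each path intersects at most an $R$ fraction of the others, however long it is. For a probability law $\nu$ on current paths, we therefore define

$$\hat\theta_\nu=\sum_\gamma\nu(\gamma)X_\gamma,\qquad \hat V_\nu=\sum_{\gamma\sim\gamma'}\nu(\gamma)\nu(\gamma')(X_\gamma-\hat\theta_\nu)(X_{\gamma'}-\hat\theta_\nu).\tag{1}$$

The second sum is over ordered pairs and includes $\gamma=\gamma'$. Note that $\hat\theta_\mu=\hat\theta$. The **path intersection estimator** is $\hat V=\hat V_\mu$. Given the current, it can be computed in $O((n+m)n_e)$ operations (Appendix B).

To expand (1), put $g_x=\nu(x\in\gamma)$ and consider only edges with $g_x>0$. For independent paths with law $\nu$, set

$$H_{xy}=\mathbb P(\gamma\sim\gamma'\mid x\in\gamma,\ y\in\gamma'),\quad h_x=\mathbb P(\gamma\sim\gamma'\mid x\in\gamma),\quad h=\mathbb P(\gamma\sim\gamma').$$

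The matrix $H$ is symmetric, has entries in $[0,1]$, and has unit diagonal. The next two lemmas are proved in Appendix A.

**Lemma 2.** *Let $T=\hat\theta_\nu-\theta=\sum_xg_x\xi_x$. Then*

$$\hat V_\nu=\sum_{x,y}H_{xy}g_xg_y\xi_x\xi_y-2T\sum_xh_xg_x\xi_x+hT^2.\tag{2}$$

*If $\nu\le\rho\mu$ pointwise, then*

$$h_x,h\le\rho R,\qquad \sum_yH_{xy}g_y^2\le\rho^2R^2,\qquad \|g-f\|^2=\|g\|^2-R\le(\rho-1)R.$$

**Lemma 3.** *Let $a\ne0$ be a nonnegative vector. Put $B_{xy}=H_{xy}a_xa_y$ and $\Lambda=\max_x\sum_yH_{xy}a_y^2$.*

*(a) We have $\|B\|_{\rm op}\le\Lambda$ and $\|B\|_F^2\le\Lambda\|a\|^2$.*

*(b) If $\Lambda\le\eta\|a\|^2$ and $s$ is a vector of independent uniform signs, then for $0<\varepsilon\le1$,*

$$\mathbb P\big(s^\top Bs<(1-\varepsilon)\|a\|^2\big)\le2e^{-\varepsilon^2/(8\eta)}.$$

### 3.3 Theoretical Guarantees

#### 3.3.1 Bias, Consistency and Normal Approximation

The following bounds depend on the pattern only through $R$.

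**Theorem 1.** *Suppose Assumption 1 holds and $R\le1$. Then*

$$|\mathbb E\hat V-V|\le2RV.$$

*If $\mathbb EE_e^4\le\tau^4$ for every $e$, then*

$$\big(\mathbb E(\hat V-V)^2\big)^{1/2}\le7\tau^2R^{3/2}.$$

*If also $V>0$, then with $\chi=\tau^2R/V$,*

$$\sup_{0<\alpha<1}\Big|\mathbb P\Big(|\hat\theta-\theta|\le z_{\alpha/2}\sqrt{\hat V_+}\Big)-(1-\alpha)\Big|\le C\chi R^{1/3}.$$

Here $1\le\chi\le\tau^2/\min_e\sigma_e^2$.

*Proof.* Apply Lemma 2 with $\nu=\mu$ and $\rho=1$. Since $H_{xx}=1$,

$$\mathbb E\hat V=\sum_xf_x^2\sigma_x^2(1-2h_x+h).$$

This gives the bias bound.

The first term of (2) has mean $V$. The variables $\xi_x^2$ and $\xi_x\xi_y$, for $x<y$, are pairwise uncorrelated. Its variance is therefore at most

$$2\tau^4\sum_{x,y}H_{xy}^2f_x^2f_y^2\le2\tau^4R^3.$$

Every vector $b$ satisfies $\mathbb E(b^\top\xi)^4\le3\tau^4\|b\|^4$. By Cauchy–Schwarz, the other two terms of (2) have total $L^2$ norm at most $3\sqrt3\,\tau^2R^2$. The second claim follows because $\sqrt2+3\sqrt3<7$.

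For the last claim, put $r=\chi R^{1/3}$. We may assume $r\le1/2$. Chebyshev's inequality gives

$$\mathbb P(|\hat V/V-1|>r)\le49R^{1/3}\le49r.$$

The Berry–Esseen error of $T/\sqrt V$ is at most $\tau^3R^2/V^{3/2}=r^{3/2}$, since $\sum_ef_e^3\le R^2$. Finally, $\sup_z|\Phi(z\sqrt{1\pm r})-\Phi(z)|\le Cr$. ∎

*Remark 1.* Lemma 2 also removes the leverage condition from [6] for individual entries. Their estimator is $\sum_ec_eM_e\hat r_e$, where $\hat r$ is the least squares residual, $P_{ee}$ is leverage, and $c_e=f_e^2/(1-P_{ee})$, with $c_e=0$ if $f_e=0$.

By Sherman–Morrison, $c_e$ is the increase in $R$ caused by deleting $e$. For $R\le1/2$, taking $\nu=\mu(\cdot\mid e\notin\gamma)$ gives $c_e\le2Rf_e$. Hence $\|c\|\le2R^{3/2}$, and their estimator has root mean squared error at most $C\tau(\tau+\|M^*\|_\infty)R^{3/2}$. Unlike Theorem 1, this bound grows with the signal.

#### 3.3.2 The Cost of a Sum of Squares

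The estimator $\hat V$ need not be nonnegative. Classical sandwich and jackknife estimators are positive semidefinite quadratic forms in the residuals. Equivalently, they are *sums of squares*

$$Q=\sum_r\langle z_r,M\rangle^2,$$

where each $z_r$ is a fixed circulation, that is, a flow with no source or sink. Call $Q$ *conservative* if $\mathbb EQ\ge V$ for every variance profile.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $R<1$, there is a sum of squares $Q$ such that, for every variance profile,*

$$V\le\mathbb EQ\le\frac{2+R}{(1-\sqrt R)^2}\,V.$$

*(b) There are patterns with $R\to0$ on which every conservative sum of squares has $\mathbb EQ\ge(2-o(1))V$ when all variances are equal.*

*Proof.* (a) Over $\lambda\ge0$, minimize

$$\frac12\sum_{x,y}\lambda_x\lambda_y\,\mu(x,y\in\gamma)^2-\sum_x\lambda_xf_x^2.$$

A minimizer exists because the quadratic coefficients are nonnegative and the diagonal ones are positive. Define vectors $\phi(x)$ by

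$$\phi(x)_e=\sqrt{\lambda_e}\,\mu(e\in\gamma\mid x\in\gamma).$$

The first-order conditions say that $\|\phi(x)\|\ge1$ for every $x$, with equality on $S=\{x:\lambda_x>0\}$. In particular, $\lambda_x\le1$.

We claim that $\|\phi(x)\|^2\le2$. For $x\notin S$, write $\phi(x)=\phi^-(x)+\phi^+(x)$ according to whether $e$ precedes or follows $x$. These vectors have disjoint supports by acyclicity. Given $x\in\gamma$, let $p_y$ be the probability that $y$ is the first edge of $S$ after $x$. The Markov property gives, coordinatewise,

$$0\le\phi^+(x)\le\sum_{y\in S}p_y\phi(y).$$

Thus $\|\phi^+(x)\|\le1$. Using the last edge of $S$ before $x$ gives $\|\phi^-(x)\|\le1$, which proves the claim.

Now set

$$Q=(1-\sqrt R)^{-2}\sum_e\lambda_e\Big(\sum_{\gamma\ni e}\mu(\gamma)(X_\gamma-\hat\theta)\Big)^2.$$

Each inner sum applies a difference of two flows of equal value to $M$, so $Q$ is a sum of squares. With $\bar\phi_e=\sqrt{\lambda_e}f_e$,

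$$\mathbb EQ=(1-\sqrt R)^{-2}\sum_xf_x^2\sigma_x^2\|\phi(x)-\bar\phi\|^2.$$

Both vectors are nonnegative and $\|\bar\phi\|^2\le R$. Hence $(1-\sqrt R)^2\le\|\phi(x)-\bar\phi\|^2\le2+R$.

(b) Join $u_i$ to $d$ new column vertices and $v_j$ to $d$ new row vertices. Call these $2d$ edges *outer*. Connect each of the $d^2$ new column–row pairs by its own path of odd length $\ell$. By symmetry,

$$R=2/d+\ell/d^2,$$

and $f_e=1/d$ on outer edges.

A circulation is determined by its values $z_{pq}$ on the $d^2$ paths. These sum to zero, and their row and column sums are its values on the outer edges. The arrays of row means and of column means are then orthogonal, so

$$\sum_{p,q}z_{pq}^2\ge\frac1d\sum_{e\text{ outer}}z_e^2.$$

Putting all the variance on one outer edge $e$ shows that a conservative $Q$ has $\sum_rz_{r,e}^2\ge1/d^2$. With equal variances, we obtain $\mathbb EQ\ge\sigma^2(2/d+2\ell/d^2)$. Take $\ell\sim d^{3/2}$ and let $d\to\infty$. ∎

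*Remark 2.* This example also shows why overlapping paths are needed. There are at most $d$ edge-disjoint paths, so any average of their estimates has variance at least $\sigma^2\ell/d\to\infty$. Every inner edge has leverage at least $1-1/\ell$. Yet $R\asymp d^{-1/2}$, so Theorem 1 and the results below apply.

## 4 Entry-Specific Confidence Intervals

Theorem 1 gives no coverage guarantee when a few observations carry most of the noise. We protect against this by considering a family of flows that suppress different parts of the graph. The interval widens if their estimates disagree.

### 4.1 Thinned Flow Interval

Let $\pi\le\mu$ be a nonnegative measure on paths, with mass $|\pi|>0$ and normalization $\nu=\pi/|\pi|$. For an edge $x$ used by $\nu$, define *thinning at $x$* by

$$\pi^x(\gamma)=\pi(\gamma)\big[1-\nu(\gamma'\sim\gamma\mid x\in\gamma')\big].$$

Let $H$ be the kernel of $\nu$. Lemma 1 and the definition of $H$ give

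$$|\pi^x|\ge|\pi|-R,\qquad \pi^x(y\in\gamma)=(1-H_{xy})\,\pi(y\in\gamma).\tag{3}$$

Thus thinning removes $x$ completely and costs at most $R$ in mass.

Fix $0<\alpha\le1/2$ and $0<\varepsilon\le1/4$. Set

$$k=\Big\lceil\log_2\frac2{\varepsilon\alpha}\Big\rceil,\qquad \eta=\frac{\varepsilon^2}{8k},\qquad J=k+\Big\lceil\frac{\log(32kn_e)}\eta\Big\rceil.$$

With $\alpha'=(1-2\varepsilon)\alpha$, define the critical value

$$t=\min\Big\{\sqrt{2\log(2/\alpha')},\ \Phi^{-1}\big(1-\alpha'/2+\sqrt\eta\big)\Big\}.$$

The second term is $+\infty$ if its argument is at least one. Note that $t\le\sqrt{2k}$.

Suppose $JR\le1/2$. Let $\mathcal F$ consist of the normalizations of all measures obtained from $\mu$ by at most $J$ thinnings. This family does not depend on the observed values. The **thinned flow interval** is $[\hat\theta-W,\hat\theta+W]$, where

$$W=\frac{t}{\sqrt{1-2\varepsilon}}\max_{\nu\in\mathcal F}\sqrt{(\hat V_\nu)_+}+3D,\qquad D=\max_{\nu\in\mathcal F}|\hat\theta_\nu-\hat\theta|.\tag{4}$$

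By (3), each thinned measure has mass at least $1-JR$. Lemma 2 therefore applies throughout $\mathcal F$ with $\rho=1+2JR\le2$.

### 4.2 Theoretical Guarantees

#### 4.2.1 Finite-Sample Coverage

**Theorem 3.** *Suppose Assumption 2 holds and $JR\le1/2$. For every additive $M^*$,*

$$\mathbb P(|\hat\theta-\theta|\le W)\ge1-\alpha.$$

*Proof.* Write $\xi_x=s_x|\xi_x|$ with independent uniform signs, and condition on all the magnitudes. To a thinned measure $\pi$, associate the vector

$$a_x=\pi(x\in\gamma)\,|\xi_x|.$$

Call $\pi$ *diffuse* if

$$\sum_yH_{xy}a_y^2\le\eta\|a\|^2\quad\text{for every edge }x\text{ used by }\pi.\tag{5}$$

This property, and every choice of measure below, depends only on the magnitudes. Recall that $2e^{-k}\le2^{1-k}\le\varepsilon\alpha$.

**Case 1: some measure obtained by at most $J$ thinnings is diffuse.** Fix one, and let $\nu$ be its normalization. Condition (5) is homogeneous, so we may rescale $a$ to make $T=\hat\theta_\nu-\theta=a^\top s$. If $a=0$, then $|\hat\theta-\theta|\le D$. Otherwise, consider the three events

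$$|T|\le t\|a\|,\qquad \Big|\sum_xh_xa_xs_x\Big|\le2R\sqrt{2k}\,\|a\|,$$

$$\sum_{x,y}H_{xy}a_xa_ys_xs_y\ge(1-\varepsilon)\|a\|^2.$$

Condition (5) implies $\max_xa_x^2\le\eta\|a\|^2$. The first event therefore fails with probability at most $\alpha'$, by either Hoeffding's inequality or Berry–Esseen. The second fails with probability at most $2e^{-k}$ by Hoeffding's inequality. The third fails with probability at most $2e^{-k}$ by Lemma 3(b). The total is at most $\alpha$.

When all three hold, (2) gives

$$\hat V_\nu\ge(1-\varepsilon-8kR)\|a\|^2\ge(1-2\varepsilon)\|a\|^2.$$

Here we used $8kR\le4k/J\le4k\eta\le\varepsilon$. Hence $|\hat\theta-\theta|\le|T|+D\le W$.

**Case 2: no such measure is diffuse.** All the associated vectors are then nonzero. Put $\pi_0=\mu$ and $\pi_{l+1}=\pi_l^{x_l}$, and let $a^{(l)}$ be the vector of $\pi_l$. Choose the edges as follows.

- For $0\le l<k$, let $x_l$ maximize $a^{(l)}_x$.
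- For $k\le l<J$, let $x_l$ violate (5).

By (3), the coordinates of $a^{(l)}$ decrease with $l$, and coordinate $x_l$ vanishes after step $l$. Since $(1-H_{xy})^2\le1-H_{xy}$, every step of the second kind satisfies

$$\|a^{(l+1)}\|^2\le(1-\eta)\|a^{(l)}\|^2.$$

Put $b=\|a^{(k)}\|/\sqrt{n_e}$ and $S_l=\langle a^{(l)},s\rangle$. The choice of $J$ gives $\|a^{(J)}\|^2\le b^2/(32k)$. By Hoeffding's inequality,

$$\mathbb P(|S_J|>b/4)\le2e^{-k}.\tag{6}$$

For $l<k$, we have $a^{(l)}_{x_l}\ge b$, and $S_l$ does not involve the signs at $x_0,\dots,x_{l-1}$. Fix all signs outside the distinct edges $x_0,\dots,x_{k-1}$. Reveal the remaining signs in reverse order. Revealing $s_{x_l}$ determines $S_l$, whose two possible values differ by at least $2b$. At most one of them lies in $(-b,b)$. Therefore

$$\mathbb P\big(|S_l|<b\text{ for every }l<k\big)\le2^{-k}.\tag{7}$$

The estimator associated with $\pi_l$ has error $T_l=S_l/|\pi_l|$, and $1/2\le|\pi_l|\le1$. Outside the events in (6) and (7), some $l<k$ satisfies $|T_l|\ge b\ge2|T_J|$. It follows that

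$$|T_J|\le|T_l-T_J|\le2D.$$

Thus $|\hat\theta-\theta|\le|T_J|+D\le3D\le W$. The failure probability is at most $2\varepsilon\alpha\le\alpha$.

Both cases give conditional coverage at least $1-\alpha$. Averaging over the magnitudes completes the proof. ∎

#### 4.2.2 Length Upper Bound and Minimax Lower Bound

We next show that, under sub-Gaussian noise, this protection affects only lower-order terms of the length.

**Theorem 4.** *For every $\zeta>0$, there are $\varepsilon$ and $c_\zeta>0$, depending only on $\zeta$, with the following property. Suppose $\alpha\le1/2$ and*

$$R\log(1/\alpha)\log^3(2n_e)\le c_\zeta.\tag{8}$$

*Then $JR\le1/2$, so Theorem 3 applies. Moreover, if the noise variables are independent, centered and sub-Gaussian with parameter $\sigma^2$, then for every additive $M^*$,*

$$\mathbb EW\le z_{\alpha/2}\big(\sqrt V+\zeta\sigma\sqrt R\big)\le(1+\zeta)\,z_{\alpha/2}\,\sigma\sqrt R.$$

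The interval uses neither $\sigma$ nor $V$.

*Proof.* Fix $\varepsilon$ for now. Put $L=\log(1/\alpha)$, and let $\psi\le1$ be the left side of (8). Since $|\mathcal F|\le(2n_e)^J$, the number $U=1+J\log(2n_e)$ is at least $\log(2|\mathcal F|)$.

We have $k\le C_\varepsilon L$. Also $L\le Cn_e$, because $n_e\ge1/R$. Thus

$$J\le C_\varepsilon L\log(2n_e),\qquad JR+UR\le C_\varepsilon\psi,\qquad JUR\le C_\varepsilon\psi L.\tag{9}$$

Take $\psi$ small enough that $JR\le1/2$ and $UR\le1$.

For $\nu\in\mathcal F$, Lemma 2 gives $\|g-f\|^2\le2JR^2$. The maximal inequality for sub-Gaussian variables yields

$$\mathbb ED\le2\sigma R\sqrt{JU}.$$

By (2) and $\sigma_e\le\sigma$,

$$\mathbb E\hat V_\nu\le(1+2R)\big(V+\sigma^2\|g-f\|\,\|g+f\|\big)\le V+C\sigma^2R\sqrt{JR}.$$

As a quadratic form in $\xi$, the first term of (2) has operator norm at most $4R^2$ and Frobenius norm at most $CR^{3/2}$, by Lemmas 2 and 3(a). The other two terms have both norms at most $CR^2$. The Hanson–Wright inequality, a union bound and integration of the tail give

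$$\mathbb E\max_{\nu\in\mathcal F}|\hat V_\nu-\mathbb E\hat V_\nu|\le C\sigma^2\big(R^{3/2}\sqrt U+R^2U\big).$$

Combining these bounds with (9) and Jensen's inequality, we get

$$\mathbb EW\le\frac t{\sqrt{1-2\varepsilon}}\Big(\sqrt V+C_\varepsilon\psi^{1/4}\sigma\sqrt R\Big)+C_\varepsilon\sigma\sqrt{\psi LR}.\tag{10}$$

It remains to compare $t$ with $z_{\alpha/2}$. We claim that

$$\limsup_{\varepsilon\to0}\ \sup_{\alpha\le1/2}\ t/z_{\alpha/2}\le1.$$

For small $\alpha$, use $t\le\sqrt{2\log(4/\alpha)}$, whose ratio to $z_{\alpha/2}$ tends to one as $\alpha\to0$. On any interval $[\alpha_0,1/2]$, the second expression defining $t$ converges uniformly to $z_{\alpha/2}$. This proves the claim.

Finally, $z_{\alpha/2}^2\ge cL$ and $V\le\sigma^2R$. Choosing first $\varepsilon$ and then $c_\zeta$ small in (10) gives the result. ∎

*Remark 3 (Computation).* Direct evaluation of (4) takes time $n_e^{O(J)}$. A larger interval, resembling an empirical Bernstein bound [16], takes polynomial time. Let $\Delta=\max_\gamma X_\gamma-\min_\gamma X_\gamma$, which is computable in linear time on the acyclic graph.

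For $\nu=\pi/|\pi|\in\mathcal F$, we have $|\hat\theta_\nu-\hat\theta|\le JR\Delta$. In $|\pi|^2\hat V_\nu$, replacing $\hat\theta_\nu$ by $\hat\theta$ changes the sum by at most $2JR^2\Delta^2$. Replacing $\pi$ by $\mu$ costs at most the same amount. Hence

$$W\le\frac{t\sqrt{\hat V_++4JR^2\Delta^2}}{(1-JR)\sqrt{1-2\varepsilon}}+3JR\Delta.$$

The right side is therefore a valid half-length whenever Theorem 3 applies. If current paths have length at most $\ell$, then $\mathbb E\Delta^2\le C\sigma^2\ell^2\log(2n_e)$. It then also satisfies Theorem 4, with the left side of (8) multiplied by $\ell^2$.

The next result concerns arbitrary intervals, with any center and half-length $W$. Part (a) is the standard Gaussian bound, applied along the voltage direction used in [1].

**Theorem 5.** *Let $\alpha\le1/2$, and require coverage $1-\alpha$ for every additive $M^*$.*

*(a) An interval valid under independent $\mathcal N(0,\sigma^2)$ noise has $\sup_{M^*}\mathbb EW\ge z_{\alpha/2}\sigma\sqrt R$, even if $\sigma$ is known.*

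*(b) Suppose $K$ edges separate $u_i$ from $v_j$ and $\alpha<2^{-K}$. An interval valid under Assumption 2 is unbounded with positive probability when $M^*=0$ and the noise is standard Gaussian.*

*(c) Consider the average of a fully observed $1\times m$ matrix. An interval valid at every Gaussian noise level has $\sup_{M^*}\mathbb EW=\infty$ under standard Gaussian noise.*

*Proof.* (a) Let $p$ be the voltage of the unit current, and consider the signals

$$M^*_{kl}=\theta\,\frac{p(u_k)-p(v_l)}R.$$

Their observed part is $\theta\iota/R$. Under the prior $\theta\sim\mathcal N(0,b^2)$, the posterior is normal with variance $q^2=(b^{-2}+(\sigma^2R)^{-1})^{-1}$. By concavity,

$$1-\alpha\le\mathbb E[2\Phi(W/q)-1]\le2\Phi(\mathbb EW/q)-1.$$

Let $b\to\infty$.

(b) Let $\mathcal L$ be the side of the cut containing $u_i$. Take

$$M^*_{kl}=b\big(\mathbf 1\{u_k\in\mathcal L\}-\mathbf 1\{v_l\in\mathcal L\}\big),$$

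so that $\theta=b$. Let the noise be a standard Gaussian array $G$, plus an independent uniform $\pm b$ on each cut edge. With probability at least $2^{-K}$, independently of $G$, the data equal $G$. The interval $I$ must therefore satisfy $\alpha\ge2^{-K}\mathbb P(b\notin I(G))$. If $I(G)$ were almost surely bounded, letting $b\to\infty$ would give $\alpha\ge2^{-K}$.

(c) Every $1\times m$ matrix is additive. Data with noise level $b>1$ are thus a mixture, over signals, of data with noise level one. The argument of (a), applied to constant rows, gives $\sup_{M^*}\mathbb EW\ge z_{\alpha/2}b/\sqrt m$ at level $b$. The same bound therefore holds at level one, for every $b$. ∎

The extreme sparsity pattern of [1] consists of $K$ disjoint paths of length three, so $R=3/K$. By (b), bounded intervals on this pattern require $R\log(1/\alpha)\le3\log2$. Condition (8) is therefore optimal, as a condition on $R$, up to $\log^3(2n_e)$.

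Part (c) shows why the question is entry-specific. The sample average there has variance $\sigma^2/m$, yet no valid interval has uniformly bounded expected length. Small variance suffices for an individual entry, but it does not suffice for a general linear functional.

### 4.3 Application to Panel Data with Two-Way Fixed Effects

In the heterogeneous model of [1], the expected outcomes of $n$ units over $m$ periods form one additive matrix under control and another under treatment. These are observed on disjoint patterns $\Omega^0$ and $\Omega^1$. The individual effect $\beta_{ij}$ is the difference of their $(i,j)$ entries. Put

$$R_{ij}=R_{\Omega^0}(u_i,v_j)+R_{\Omega^1}(u_i,v_j).$$

**Corollary 1.** *Theorems 1, 2(a), 3 and 4 hold for $\beta_{ij}$ with $R=R_{ij}$. In particular, let $\delta\le1/2$ and $\alpha=\delta/(nm)$. Under Assumption 2, with probability at least $1-\delta$, the intervals simultaneously cover every effect satisfying*

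$$R_{ij}\log(nm/\delta)\log^3(2nm)\le c_\zeta.$$

*Proof.* Draw independent current paths $\gamma^1$ and $\gamma^0$ in the two graphs. Concatenate them and put $X_\gamma=X_{\gamma^1}-X_{\gamma^0}$. The observation sets are disjoint, so Lemma 1 and the Markov property hold with $R=R_{ij}$. These are the only properties of the path law used in the proofs. A union bound gives simultaneous coverage. ∎

## 5 Conclusion

Effective resistance bounds the probability that two current paths intersect. As a result, an entry that can be estimated accurately also has an error that can be assessed from the data. Under (8), validity for all independent symmetric noise costs nothing in the leading term of the interval length.

Several questions remain. We do not know whether the factor $\log^3(2n_e)$ can be removed, or whether Theorem 4 can be attained in polynomial time for arbitrary path lengths. Our guarantees do not cover serially correlated noise or large resistance. For $R\ge1$, further structure is needed, as a single observed entry shows.

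## References

[1] Y. Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980, 2024.

[2] K. Jochmans and M. Weidner. Fixed-effect regressions on network data. *Econometrica*, 2019.

[3] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[4] A. Davies, T. Papakonstantinou, A. Nikolakopoulou, G. Rücker and T. Galla. Network meta-analysis and random walks. *Statistics in Medicine*, 2022.

[5] M. Cattaneo, M. Jansson and W. Newey. Inference in linear regression models with many covariates and heteroskedasticity. *JASA*, 2018.

[6] P. Kline, R. Saggio and M. Sølvsten. Leave-out estimation of variance components. *Econometrica*, 2020.

[7] K. Jochmans. Heteroskedasticity-robust inference in linear regression models with many covariates. *JASA*, 2022.

[8] P. Aronow, C. Samii and V. Assenova. Cluster-robust variance estimation for dyadic data. *Political Analysis*, 2015.

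[9] C. Harshaw, J. Middleton and F. Sävje. Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709, 2021.

[10] B. Efron. Student's t-test under symmetry conditions. *JASA*, 1969.

[11] R. Ibragimov and U. Müller. t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 2010.

[12] S. Halkiewicz. Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839, 2026.

[13] K. Wen, T. Wang and Y. Wang. Residual permutation test for high-dimensional regression coefficient testing. arXiv:2211.16182, 2022.

[14] A. Derumigny, L. Girard and Y. Guyonvarch. Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776, 2025.

[15] I. Diakonikolas, R. Servedio, L.-Y. Tan and A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. *CCC*, 2010.

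[16] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[17] I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 2010.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

[19] Y. Perl and Y. Shiloach. Finding two disjoint paths between two pairs of vertices in a graph. *Journal of the ACM*, 1978.

## Appendix A. Proofs

### A.1 Standard Inequalities

**Berry–Esseen [17].** If $Z_r$ are independent and centered with $\sum_r\mathbb EZ_r^2=1$, then

$$\sup_z\Big|\mathbb P\Big(\sum_rZ_r\le z\Big)-\Phi(z)\Big|\le\sum_r\mathbb E|Z_r|^3.$$

**Hanson–Wright [18].** If $\xi$ has independent centered coordinates that are sub-Gaussian with parameter $\sigma^2$, then for every matrix $A$,

$$\mathbb P\big(|\xi^\top A\xi-\mathbb E\xi^\top A\xi|>r\big)\le2\exp\Big(-c\min\Big\{\frac{r^2}{\sigma^4\|A\|_F^2},\frac r{\sigma^2\|A\|_{\rm op}}\Big\}\Big).$$

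### A.2 Proof of Lemma 2

Substituting $X_\gamma-\hat\theta_\nu=\sum_{x\in\gamma}\xi_x-T$ into (1) gives (2).

If $\nu\le\rho\mu$, then $g\le\rho f$, and Lemma 1 gives $h_x,h\le\rho R$. Moreover,

$$\sum_yH_{xy}g_y^2\le\rho\sum_yH_{xy}g_yf_y=\rho\,\mathbb E\Big[\mathbf 1\{\gamma\sim\gamma'\}\sum_{y\in\gamma'}f_y\ \Big|\ x\in\gamma\Big]=\rho Rh_x\le\rho^2R^2.$$

Averaging $\sum_{e\in\gamma}f_e=R$ over $\nu$ gives $\langle f,g\rangle=R$. Thus $\|g\|^2\le\rho R$ and $\|g-f\|^2=\|g\|^2-R$. ∎

### A.3 Proof of Lemma 3

(a) Restrict to the support of $a$. The matrix $B$ is symmetric and nonnegative, and $Ba\le\Lambda a$ coordinatewise. The Schur test gives $\|B\|_{\rm op}\le\Lambda$. The Frobenius bound follows from $H_{xy}^2\le H_{xy}$.

(b) Normalize $\|a\|=1$, and let $B^\circ$ be the off-diagonal part of $B$. Then $s^\top Bs=1+Z$, where $Z=s^\top B^\circ s$. The proof of (a) gives $\|B^\circ\|_{\rm op}\le\eta$ and $\|B^\circ\|_F^2\le\eta$.

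The coefficients of $Z$ are nonnegative. Expanding its moments shows that they can only increase when $s$ is replaced by a standard Gaussian vector $G$. Since $B^\circ$ has trace zero, $G^\top B^\circ G$ is distributed as $\sum_r\lambda_r(G_r^2-1)$, where $\lambda_r$ are its eigenvalues.

For $|u|\le1/4$, we have $\mathbb Ee^{u(G_r^2-1)}\le e^{2u^2}$. Hence

$$\mathbb E\cosh(bZ)\le e^{2b^2\eta}\qquad\text{for }0\le b\le\frac1{4\eta}.$$

Taking $b=\varepsilon/(4\eta)$ in Markov's inequality gives $\mathbb P(|Z|\ge\varepsilon)\le2e^{-\varepsilon^2/(8\eta)}$. ∎

## Appendix B. Algorithm for the Path Intersection Estimator

We use the two-walker dynamic program for acyclic graphs [19]. Fix a topological order. A state records the positions of two independent walkers and whether they have shared an edge.

If the positions differ, advance the earlier walker. If they agree, advance both independently and record whether they choose the same edge. Every shared edge is detected, because the first walker to reach its tail waits there for the other.

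At each state, store the probability-weighted totals of $1$, $X$, $X'$ and $XX'$, where $X$ and $X'$ are the partial path sums. These four numbers update linearly along transitions. Let $t_0,t_1,t_1',t_2$ be their values at the terminal state in which an edge has been shared. Then

$$\hat V=t_2-\hat\theta(t_1+t_1')+\hat\theta^2t_0.$$

The number of transitions is $O\big((n+m)n_e+\sum_v\deg(v)^2\big)=O((n+m)n_e)$.
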